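# Global Convergence and the Critical Discount Factor in Local Learning of Predictive Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network can acquire the successor representation through local plasticity. Keck et al. (2024) introduced a learning rule that weights the two temporal orders of activity by parameters $\alpha$ and $\beta$, and proved that its target is locally stable when $\alpha=\beta>0$. Here, we determine for which parameters the rule learns this target. We find a critical discount factor $\gamma_c=(\alpha+\beta)/\sqrt{2(\alpha^2+\beta^2)}$. For $\gamma\le\gamma_c$, the online rule converges almost surely from every initial condition, in every finite ergodic environment with nondegenerate features. The weights are neither projected nor assumed bounded. We only use a slowly rising ceiling on the activity, which is reached finitely often. For $\gamma>\gamma_c$, there is a circular random walk in which the target is learned with probability zero, with or without the ceiling. We also obtain a convergence rate and treat non-Markovian inputs. Thus, the classical asymmetric rule is reliable exactly up to $\gamma=1/\sqrt2$, and only the symmetric rule is reliable at every predictive horizon.

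# 1 Introduction

The successor representation (SR) describes a state by the discounted occupancy of the states that follow it (Dayan, 1993). Together with its extension to successor features (Barreto et al., 2017), it is a leading account of hippocampal place cells (Stachenfeld et al., 2017). A linear recurrent network computes the SR at equilibrium if its weights store the transition matrix (Vértes and Sahani, 2019), and Fang et al. (2023) derived a local rule for learning such weights.

Motivated by the temporally symmetric plasticity of CA3 synapses (Mishra et al., 2016), Keck et al. (2024) mixed this rule with its time reversal and added a feedforward layer. Their main result is that the network learns the SR of a mixture of the forward and backward transition probabilities. For the recurrent weights, what they prove is local stability of the averaged dynamics, for $\alpha=\beta>0$ and an invertible input second moment (their Proposition 1). They leave other parameters open, including the original choice $\beta=0$, and take the boundedness conditions of stochastic approximation as given. Local stability also does not tell us whether the weights ever come near the target.

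The main obstacle is that the activity depends on the weights through $(\mathrm{Id}-\gamma W)^{-1}$, so that the update has poles. Stability theorems for Lipschitz updates (Borkar and Meyn, 2000; Liu et al., 2024) therefore do not apply. Recently, Lipshutz and Lipshutz (2026) proved global stability for another network with local plasticity, which learns principal subspaces. Their result concerns the averaged dynamics, with recurrent weights that stay symmetric and positive definite. We know of no earlier global result for the SR rule.

Here, we ask when the online rule converges from arbitrary weights. To this end, we use a passivity argument, an idea we take from recursive system identification (Landau, 1976; Ljung, 1977; Johnson, 1984). We show that in a suitable metric, large activity moves the weights towards the target, so that the poles cannot trap them. We then find that the parameter range covered by this argument is the largest in which learning succeeds in all environments.

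# 2 Results

## 2.1 Network and learning rule

We consider a recurrent population $p_t\in\mathbb R^m$ and a downstream population $q_t$, with inputs $\phi_t,\psi_t$ and discount factors $\gamma,\gamma_V\in(0,1)$. As in Appendix D of Keck et al. (2024), the activities take their equilibrium values:

$$p_t=\gamma W_{t-1}p_t+\theta_t\phi_t,\qquad q_t=\gamma_VV_{t-1}p_t+\psi_t. \tag{1}$$

Starting from arbitrary $W_{-1}=W_0$ and $V_{-1}=V_0$, the weights follow

$$W_{t+1}=W_t+\varepsilon_t\left[\alpha(p_{t+1}-W_tp_t)p_t^T+\beta(p_t-W_tp_{t+1})p_{t+1}^T\right], \tag{2}$$

$$V_{t+1}=V_t+\varepsilon_t\left[\alpha_V(q_{t+1}-V_tp_t)p_t^T+\beta_V(q_t-V_tp_{t+1})p_{t+1}^T\right]. \tag{3}$$

Each activity is thus computed once, from the latest available weights. Keck et al. neglect the difference between consecutive weights, which leads to the same averaged dynamics.

In their model $\theta_t=1$, and (1) may have no solution at a pole. We therefore allow a ceiling $L_t\in(0,\infty]$, at which the input is attenuated:

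$$|p_t|\le L_t,\qquad 0\le\theta_t\le1,\qquad \theta_t=1\ \text{ unless }\ |p_t|=L_t. \tag{4}$$

For finite $L_t$ a solution always exists (Section 4.2). The choice $L_t=\infty$ is the model without a ceiling.

We assume that the learning rates decrease regularly, and that the inputs are bounded and have long-run averages

$$C=\overline{\phi_t\phi_t^T},\qquad F=\overline{\phi_{t+1}\phi_t^T},\qquad G_+=\overline{\psi_{t+1}\phi_t^T},\qquad G_-=\overline{\psi_t\phi_{t+1}^T},$$

with $C$ invertible. These assumptions are stated precisely as (A1) and (A2) in Section 4.1. We speak of *Markov inputs* when $\phi_t,\psi_t$ are functions of the state $S_t$ of a finite irreducible Markov chain, with any initial distribution.

## 2.2 The target representation

Put $a=\alpha/(\alpha+\beta)$ and $b=\beta/(\alpha+\beta)$, and define $a_V,b_V$ likewise. The targets of learning are

$$W^*=(aF+bF^T)C^{-1},\qquad V^*=(a_VG_++b_VG_-)B_V^{-1}A^*, \tag{5}$$

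where $A^*=\mathrm{Id}-\gamma W^*$ and $B_V=C-\gamma_V(a_VF+b_VF^T)$. Both matrices are invertible (Appendix A), and we write $R^*=(A^*)^{-1}$. When the features of the states form a basis, these weights make both layers encode exact successor features (Section 4.3).

Two numbers will control convergence. The first is the asymmetry of the rule, $\kappa=a-b$. The second measures the irreversibility of the input:

$$\iota=\sqrt{1-\gamma^2}\,\max_{0\ne y\in\mathbb C^m}\frac{|\operatorname{Im}z(y)|}{1-\gamma\operatorname{Re}z(y)},\qquad z(y)=\frac{y^HFy}{y^HCy}. \tag{6}$$

We always have $0\le\iota\le1$. For Markov inputs, $\iota=0$ if the chain is reversible and $\iota<1$ if it is aperiodic (Lemma 1).

## 2.3 Weights converge from every initial condition

**Theorem 1.** *Assume (A1) and (A2). Let $\alpha+\beta>0$, $\alpha_V+\beta_V>0$ and*

$$\gamma^2(1+\iota\kappa^2)<1. \tag{7}$$

*There is a finite $L_*$, depending only on $\gamma,\kappa,C,F$ and $\sup_t|\phi_t|$, with the following property. If $\liminf L_t>L_*$, then every solution of (1)–(4) with $\varepsilon_t|p_t|^2\to0$ satisfies*

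$$W_t\to W^*,\qquad V_t\to V^*,\qquad \theta_t=1\ \text{ for all large }t.$$

*In particular:*

1. *For a constant finite ceiling above $L_*$, or for $L_t=\varepsilon_t^{-1/4}$, the weights converge to $(W^*,V^*)$ from every initial condition.*
2. *Without a ceiling, a solution converges to $(W^*,V^*)$ if and only if $\varepsilon_t|p_t|^2\to0$.*

The theorem is deterministic, and the choice $L_t=\varepsilon_t^{-1/4}$ needs no knowledge of the environment. Condition (7) holds for every $\gamma<1$ if the rule is symmetric or the input is reversible.

The mechanism is as follows. By (1), the postsynaptic factor in (2) is a temporal difference error, which is how Fang et al. (2023) motivated the rule. Also by (1), the weight error applied to $p_t$ is a *fixed* linear function of the activity error. The change of a weighted distance to $W^*$ is therefore a fixed quadratic form in the activity errors, plus lower-order terms, however close the weights are to a pole. Under (7), this form is negative definite when summed over time. We give the proof in Appendix B, where we also obtain a rate.

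**Theorem 2.** *In Theorem 1, let the inputs be Markov and $\varepsilon_t=\varepsilon_0(t+1)^{-\nu}$ with $0<\nu<1$. Then, almost surely, every solution covered by that theorem satisfies*

$$|W_t-W^*|+|V_t-V^*|=O\big(t^{-\nu/2}\sqrt{\log t}\big).$$

## 2.4 Learning fails above a critical discount factor

We next ask whether a restriction such as (7) is necessary. Define

$$\gamma_c=\frac{\alpha+\beta}{\sqrt{2(\alpha^2+\beta^2)}}.$$

This is the cosine of the angle between $(\alpha,\beta)$ and the symmetric rule $(1,1)$. For $\alpha+\beta>0$ it equals $(1+\kappa^2)^{-1/2}$.

Consider a walk on a circle of $m$ states which stays in place with probability $\rho$ and otherwise takes one step forward. The inputs are one-hot vectors, $\phi_t=e_{S_t}$.

**Theorem 3.** *Let $\alpha+\beta\ne0$ and $\gamma>\gamma_c$. There are $m\ge3$ and $\rho\in(0,1)$ for which this walk satisfies*

$$\mathbb P[W_t\to W^*]=0.$$

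*This holds for every initial condition, all deterministic learning rates with (A1) and $\varepsilon_t\log t\to0$, and all deterministic ceilings with $\liminf L_t>\|R^*\|$, including $L_t=\infty$.*

The proof in Appendix C is explicit. For example, the rule $\alpha=1,\beta=0$ fails on eight states with $\rho=0.1$ whenever $\gamma\ge0.73$. Combining the theorems gives an exact classification.

**Corollary 1.** *Let $\alpha+\beta\neq0$, assume (A1) and $\varepsilon_t\log t\to0$, and let $L_t=\varepsilon_t^{-1/4}$. Then $W_t\to W^*$ almost surely, for all aperiodic Markov inputs with invertible $C$ and all $W_0$, if and only if $\gamma\le\gamma_c$.*

*Proof.* If $\gamma\le\gamma_c$, then $\alpha+\beta>0$. Condition (7) follows from $\gamma<1$ when $\kappa=0$, and from $\iota<1$ otherwise. Assumption (A2) holds almost surely by Lemma 2, so Theorem 1 applies. The converse is Theorem 3. □

# 3 Discussion

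We have extended a local stability result for the symmetric rule to a global convergence theorem for the whole family of rules, with a sharp threshold. In their simulations, Keck et al. (2024) saw convergence for $\alpha+\beta>0$. Our results show that this condition suffices for reversible inputs, but not in general. The discount factor they used, $0.7$, lies just below the critical value $1/\sqrt2$ of the asymmetric rule.

The threshold suggests a further role for symmetric plasticity. Feedforward synapses can use an asymmetric rule at any horizon, whereas recurrent synapses need a nearly symmetric one to learn reliably at long horizons. This agrees with the assignment of rules to CA1 and CA3 in the model of Keck et al. An alternative, proposed by Fang et al. (2023) after observing instability at high gain, is to learn at a low gain and retrieve at a higher one. Since $W^*$ does not depend on $\gamma$, Corollary 1 identifies the learning gains that are always safe for (2).

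Our results have limitations. Without a ceiling, we show that bursts with $\limsup\varepsilon_t|p_t|^2>0$ are the only way a solution can fail under (7), but we do not prove that they have probability zero. The threshold is sharp over the class of environments, while a particular environment may tolerate more than (7) allows. Finally, we retain the assumption of linear neurons at equilibrium. We do not claim that every equilibrium visited during learning attracts the fast neural dynamics.

# 4 Methods

## 4.1 Learning rates and inputs

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $y^H$ for the conjugate transpose.

**(A1)** The rates $\varepsilon_t>0$ are nonincreasing, with $\varepsilon_t\to0$, $\sum_t\varepsilon_t=\infty$ and $\varepsilon_{t+1}/\varepsilon_t\to1$.

Following Kushner and Clark (1978), we say that a bounded sequence $Y_t$ has *average* $\overline Y$ if, for every $T>0$,

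$$\operatorname{dev}_k^T(Y):=\max\left\{\Big|\sum_{t=k}^{j-1}\varepsilon_t(Y_t-\overline Y)\Big|\ :\ j\ge k,\ \sum_{t=k}^{j-1}\varepsilon_t\le T\right\}\longrightarrow0\quad(k\to\infty).$$

Adding a sequence that tends to zero does not change the average. By monotonicity of $\varepsilon_t$, neither does shifting the index by one.

**(A2)** The inputs are bounded, the averages $C,F,G_+,G_-$ exist, and $C$ is invertible.

For Markov inputs and $\varepsilon_t\log t\to0$, the averages exist almost surely and equal the stationary expectations (Lemma 2). For $\varepsilon_t=\varepsilon_0/(t+1)$, summation by parts shows that every Cesàro limit is an average. With these rates, Theorem 1 thus covers bounded stationary ergodic inputs as well.

In the proofs we divide time into *blocks of length* $h\in(0,\frac12]$. These are consecutive intervals $I=\{k,\dots,l-1\}$, each as short as possible subject to $\tau:=\sum_{t\in I}\varepsilon_t\ge h$. Hence $h\le\tau\le h+\varepsilon_k$. A statement holds for *late* blocks if it fails for only finitely many.

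## 4.2 Activity ceiling

Let $A_t=\mathrm{Id}-\gamma W_t$. If $A_{t-1}$ is invertible, then (1) and (4) have the unique solution

$$\theta_t=\min\{1,L_t/|A_{t-1}^{-1}\phi_t|\},\qquad p_t=\theta_tA_{t-1}^{-1}\phi_t.$$

If it is singular and $L_t<\infty$, one solution is $\theta_t=0$ with $p_t$ a null vector of length $L_t$. Any rule that selects a solution using the history up to time $t$ is allowed. Without a ceiling, a run that becomes undefined counts as not converging.

## 4.3 Limiting activities

We recall the identification of the target from Keck et al. (2024). Consider Markov inputs $\phi_t=\Phi e_{S_t}$ and $\psi_t=\Psi e_{S_t}$, with $\Phi$ invertible. Let $P$ be the transition matrix, $\Pi$ the diagonal matrix of its stationary distribution, and $P_{\alpha,\beta}=aP+b\Pi^{-1}P^T\Pi$. Then

$$C=\Phi\Pi\Phi^T,\quad F=\Phi P^T\Pi\Phi^T,\quad G_+=\Psi P^T\Pi\Phi^T,\quad G_-=\Psi\Pi P\Phi^T.$$

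Substituting into (5) and (1), the limiting activities in state $s$ are the successor features

$$p=\Phi(\mathrm{Id}-\gamma P_{\alpha,\beta}^T)^{-1}e_s,\qquad q=\Psi(\mathrm{Id}-\gamma_VP_{\alpha_V,\beta_V}^T)^{-1}e_s.$$

If there are more cells than states, the inputs span a proper subspace. Suppose that $W_0$ preserves this subspace, as $W_0=0$ does. Then the activities can be chosen in it, every $W_t$ preserves it, and our results apply to the restricted weights.

# A Passivity of the learning rule

We first collect the properties of the index $\iota$. By Cauchy–Schwarz, every complex number with $|z|\le1$ satisfies

$$\sqrt{1-\gamma^2}\,|\operatorname{Im}z|\le1-\gamma\operatorname{Re}z, \tag{8}$$

with equality only for $z=\gamma\pm i\sqrt{1-\gamma^2}$.

**Lemma 1.** *We have $|z(y)|\le1$ and $\iota\le1$. For Markov inputs, $\iota=0$ if the chain is reversible and $\iota<1$ if it is aperiodic.*

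*Proof.* Averaging the inequality $|y^H\phi_{t+1}\phi_t^Ty|\le\frac12(|y^H\phi_{t+1}|^2+|y^H\phi_t|^2)$ gives $|z(y)|\le1$. Then (8) gives $\iota\le1$. For a reversible chain $F=F^T$, so $z(y)$ is real.

If $\iota=1$, some $y$ has $z=z(y)=\gamma\pm i\sqrt{1-\gamma^2}$. The nonzero function $g(s)=y^H\phi(s)$ then satisfies, in stationarity,

$$\mathbb E|g(S_1)-zg(S_0)|^2=2(1-|z|^2)\,y^HCy=0.$$

Thus $Pg=zg$ with $|z|=1$ and $z\ne1$, which is impossible for an irreducible aperiodic chain. □

Let $B=A^*C=C-\gamma(aF+bF^T)$. Since $y^HF^Ty$ is the complex conjugate of $y^HFy$,

$$y^HBy=(y^HCy)\big(1-\gamma\operatorname{Re}z(y)-i\gamma\kappa\operatorname{Im}z(y)\big). \tag{9}$$

Hence $B$ has a positive definite symmetric part, and by the same computation so does $B_V$. In particular, $A^*$ and $B_V$ are invertible. Now define

$$K=C^{-1}A^*=C^{-1}BC^{-1},\qquad \mathcal D(u,u')=a(u-\gamma u')^TKu+b(u'-\gamma u)^TKu'.$$

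**Proposition 1.** *Under (7), there is $c_0>0$ such that every finitely supported sequence $(u_t)_{t\in\mathbb Z}$ in $\mathbb R^m$ satisfies*

$$\sum_t\mathcal D(u_t,u_{t+1})\ge c_0\sum_t|u_t|^2.$$

*Proof.* The left side equals $\sum_t(u_t-\gamma au_{t+1}-\gamma bu_{t-1})^TKu_t$. Let $\hat u(\omega)=\sum_tu_te^{-i\omega t}$ and $y=C^{-1}\hat u(\omega)$. By Parseval's identity, the sum equals

$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\left[(1-\gamma\cos\omega+i\gamma\kappa\sin\omega)\,y^HBy\right]d\omega.$$

For $y\neq0$ and $z=z(y)$, equation (9) shows that the integrand is

$$(y^HCy)\left[(1-\gamma\cos\omega)(1-\gamma\operatorname{Re}z)+\gamma^2\kappa^2\sin\omega\operatorname{Im}z\right].$$

We bound $|\sin\omega|$ by applying (8) to $e^{i\omega}$, and $|\operatorname{Im}z|$ by (6). The bracket is then at least

$$(1-\gamma)^2\left(1-\frac{\gamma^2\kappa^2\iota}{1-\gamma^2}\right),$$

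which is positive by (7). Since $y^HCy\ge|\hat u|^2/\|C\|$, a second use of Parseval's identity proves the claim. □

# B Convergence proofs

## B.1 Convergence of the recurrent weights

Multiplying $\varepsilon_t$ by $\alpha+\beta$, we may assume $(\alpha,\beta)=(a,b)$. Fix a solution with $\varepsilon_t|p_t|^2\to0$. Let $M=\sup_t|\phi_t|$, and let $\lambda$ be the least eigenvalue of $C$.

In this subsection, the constants $c,c_1,c_2,\dots$ and those in $O(\cdot)$ depend only on $\gamma,\kappa,C,F,M$. Terms $o(1)$ vanish as time tends to infinity for fixed $h$, at a speed that may depend on the solution.

**Step 1: one update.** Define

$$U_t=\gamma(W_t-W^*),\qquad \mathcal L_t=\tfrac12\operatorname{tr}(U_t^TC^{-1}U_t),\qquad \tilde\phi_t=\theta_t\phi_t,\qquad x_t=p_t-R^*\tilde\phi_t,$$

and put $r_t=(U_t-U_{t-1})p_t$. Equation (1) reads $\gamma W_{t-1}p_t=p_t-\tilde\phi_t$. Whether or not $A_t$ is invertible, we therefore have

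$$U_tp_{t+1}=A^*x_{t+1},\qquad U_tp_t=A^*x_t+r_t. \tag{10}$$

For the same reason, (2) becomes

$$U_{t+1}-U_t=\varepsilon_t\left(a\,d_t^+p_t^T+b\,d_t^-p_{t+1}^T\right), \tag{11}$$

where

$$\begin{aligned}
d_t^+&=\tilde\phi_t+\gamma p_{t+1}-p_t-r_t=\delta_t^+-(x_t-\gamma x_{t+1})-r_t,\\
d_t^-&=\tilde\phi_{t+1}+\gamma p_t-p_{t+1}=\delta_t^--(x_{t+1}-\gamma x_t).
\end{aligned}$$

Here $\delta_t^+=\gamma R^*(\tilde\phi_{t+1}-W^*\tilde\phi_t)$ and $\delta_t^-=\gamma R^*(\tilde\phi_t-W^*\tilde\phi_{t+1})$ are bounded, and we used $\mathrm{Id}-R^*=-\gamma R^*W^*$.

Let $s_t=|U_{t+1}-U_t|$ and $n_t=1+|p_t|^2+|p_{t+1}|^2$. By (A1) we have $\varepsilon_tn_t\to0$, and (11) gives

$$s_t\le c\,\varepsilon_tn_t(1+s_{t-1}).$$

Eventually $s_t\le\frac12(1+s_{t-1})$, so $s_t$ is bounded. It follows that $s_t\to0$, and then that $s_t\le2c\,\varepsilon_tn_t$ for large $t$. In particular, $|r_t|=o(1)|p_t|$ and $s_t^2=o(1)\varepsilon_tn_t$.

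By (11),

$$\mathcal L_{t+1}-\mathcal L_t=\varepsilon_t\left[a(d_t^+)^TC^{-1}U_tp_t+b(d_t^-)^TC^{-1}U_tp_{t+1}\right]+O(s_t^2).$$

Inserting (10), we obtain

$$\mathcal L_{t+1}-\mathcal L_t=\varepsilon_t\left[-\mathcal D(x_t,x_{t+1})+\xi_t+o(1)n_t\right], \tag{12}$$

with $\xi_t=a(\delta_t^+)^TKx_t+b(\delta_t^-)^TKx_{t+1}$.

**Step 2: one block.** For a block $I=\{k,\dots,l-1\}$ of length $h$, set

$$E=\sum_{t\in I}\varepsilon_t|x_t|^2,\qquad \Xi=\sum_{t\in I}\varepsilon_t\xi_t.$$

Since $\varepsilon_t|x_t|^2\to0$, late blocks satisfy $\sum_I\varepsilon_t|x_{t+1}|^2\le2E+h$. They also satisfy $\tau\le2h$ and $s_{k-1}\le h$. Using the bound on $s_t$ and Cauchy–Schwarz, we find a constant $c_1$ such that on late blocks

$$\sum_{I}\varepsilon_tn_t\le c_1(E+h),\qquad \max_{k-1\le t\le l}|U_t-U_k|\le c_1(E+h),\qquad |\Xi|\le c_1\sqrt{h(E+h)}. \tag{13}$$

Apply Proposition 1 to $u_t=\sqrt{\varepsilon_t}\,x_t$ for $k\le t\le l$, extended by zero. The two boundary terms $\mathcal D(0,u_k)$ and $\mathcal D(u_l,0)$ are $o(1)$. Since $\varepsilon_{t+1}/\varepsilon_t\to1$, for $t\in I$ we have

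$$\varepsilon_t\mathcal D(x_t,x_{t+1})=\mathcal D(u_t,u_{t+1})+o(1)\left(|u_t|^2+|u_{t+1}|^2\right).$$

Hence $\sum_I\varepsilon_t\mathcal D(x_t,x_{t+1})\ge(c_0-o(1))E-o(1)$. Summing (12) now gives, on late blocks,

$$\mathcal L_l-\mathcal L_k\le-\tfrac12c_0E+\Xi+h^2. \tag{14}$$

**Step 3: blocks with large activity.** Fix $\Lambda\ge1$ with $c_1\sqrt{2/\Lambda}+1/\Lambda\le c_0/4$. If $E\ge\Lambda h$, then (13) and (14) yield

$$\mathcal L_l-\mathcal L_k\le-\tfrac14c_0E\le-\tfrac14c_0h. \tag{15}$$

**Step 4: the remaining blocks avoid the poles.** Put

$$c_2=c_1(\Lambda+1),\qquad \sigma_*=\sqrt{\lambda/(2c_2)},\qquad L_*=M\max\{3/\sigma_*,\,2\|R^*\|\}.$$

None of these depends on $h$, so we may require $h\le\sigma_*/(4c_2)$. Consider a late block with $E<\Lambda h$. By (13) and (A2),

$$\sum_I\varepsilon_t|p_t|^2\le c_2h,\qquad \max_{k-1\le t\le l}\|A_t-A_k\|\le c_2h,\qquad \sum_I\varepsilon_t\phi_t\phi_t^T\succeq\tfrac12\lambda h\,\mathrm{Id}.$$

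Let $\sigma$ be the least singular value of $A_k$, and let $u$ be a unit vector with $|A_k^Tu|=\sigma$. For $t\in I$ there are two possibilities:

- If $\theta_t=1$, then $|u^T\phi_t|=|u^TA_{t-1}p_t|\le(\sigma+c_2h)|p_t|$.
- If $\theta_t<1$, then $|p_t|=L_t>L_*$, and so $|u^T\phi_t|\le(M/L_*)|p_t|$.

Squaring and summing with weights $\varepsilon_t$ gives

$$\tfrac12\lambda h\le\max\{\sigma+c_2h,\ M/L_*\}^2\,c_2h.$$

The maximum is thus at least $\sigma_*$. Since $M/L_*<\sigma_*$, we conclude that $\sigma\ge\frac34\sigma_*$. Consequently $\|A_t^{-1}\|\le2/\sigma_*$ for $k-1\le t\le l$. For $k\le t\le l$ this gives $|p_t|\le2M/\sigma_*<L_*$, and hence $\theta_t=1$.

We can now average. The matrix $Z=A_k^{-1}-R^*$ is $O(1)$, and $x_t=Z\phi_t+O(h)$ for $k\le t\le l$. Therefore

$$E=h\operatorname{tr}(ZCZ^T)+O(h^2)+o(1).$$

Moreover, $\xi_t=\operatorname{tr}(N_t^TKZ)+O(h)$, where

$$N_t=\gamma R^*\left[a\phi_{t+1}\phi_t^T+b\phi_t\phi_{t+1}^T-W^*\left(a\phi_t\phi_t^T+b\phi_{t+1}\phi_{t+1}^T\right)\right].$$

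The average of $N_t$ is $\gamma R^*(aF+bF^T-W^*C)=0$, so $\Xi=O(h^2)+o(1)$. By (14), late blocks with $E<\Lambda h$ satisfy

$$\mathcal L_l-\mathcal L_k\le-\tfrac12c_0\lambda h|Z|^2+c_3h^2. \tag{16}$$

**Step 5: conclusion.** Fix $\eta\in(0,1)$. In Step 4 we have $U_k=A^*-(R^*+Z)^{-1}$, which tends to zero with $Z$. Hence there is $\zeta>0$, independent of $h$, such that $\mathcal L_k\ge\eta$ implies $|Z|\ge\zeta$. Decrease $h$ so that $h\le\eta$ and $c_3h\le\min\{1,c_0\lambda\zeta^2/4\}$.

By (15) and (16), every late block with $\mathcal L_k\ge\eta$ decreases $\mathcal L$ by at least a fixed positive amount. No late block increases it by more than $\eta$. As $\mathcal L\ge0$, it follows that eventually $\mathcal L_k\le2\eta$ at the start of every block.

For these blocks, either $E<\Lambda\eta$, or (15) gives $E\le8\eta/c_0$. By (13), $U_t$ then moves by $O(\eta)$ within a block, so that $\limsup_t|U_t|=O(\sqrt\eta)$. Since $\eta$ was arbitrary, $W_t\to W^*$.

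Finally, $\limsup|p_t|\le\|R^*\|M<L_*$. Thus $\theta_t=1$ for large $t$, and $p_t=R^*\phi_t+o(1)$.

## B.2 Convergence of the feedforward weights

We now rescale the rates so that $(\alpha_V,\beta_V)=(a_V,b_V)$. By (1) and (3), $X_t=V_t-V^*$ satisfies

$$X_{t+1}=X_t+\varepsilon_t\left(J_tX_t+J_t'X_{t-1}+w_t\right), \tag{17}$$

with

$$\begin{aligned}
J_tX&=X\left(\gamma_Va_Vp_{t+1}p_t^T-a_Vp_tp_t^T-b_Vp_{t+1}p_{t+1}^T\right),\\
J_t'X&=\gamma_Vb_VXp_tp_{t+1}^T,\\
w_t&=(J_t+J_t')V^*+a_V\psi_{t+1}p_t^T+b_V\psi_tp_{t+1}^T.
\end{aligned}$$

These sequences are bounded. Since $p_t=R^*\phi_t+o(1)$, the average of $J_t+J_t'$ is the map $X\mapsto-XR^*B_VR^{*T}$. As already used by Keck et al. (2024), its eigenvalues have negative real parts, because $B_V$ has a positive definite symmetric part. The average of $w_t$ is

$$\left(a_VG_++b_VG_--V^*R^*B_V\right)R^{*T}=0.$$

Lemma 4 therefore gives $V_t\to V^*$.

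The ceilings in part 1 of Theorem 1 enforce $\varepsilon_t|p_t|^2\to0$. For part 2, it remains to note that $W_t\to W^*$ makes $p_t$ bounded. This proves Theorem 1. □

## B.3 Linearization and rate

Write $R(W)=(\mathrm{Id}-\gamma W)^{-1}$. Near $W^*$, and while the ceiling is inactive, (2) has the form $W_{t+1}=W_t+\varepsilon_tf_t(W_t,W_{t-1})$. The functions $f_t$ have uniformly bounded first and second derivatives there. Since $W$ commutes with $R(W)$,

$$f_t(W,W)=R(W)\left[\alpha\phi_{t+1}\phi_t^T+\beta\phi_t\phi_{t+1}^T-W\left(\alpha\phi_t\phi_t^T+\beta\phi_{t+1}\phi_{t+1}^T\right)\right]R(W)^T. \tag{18}$$

This is linear in the input products, and its average is $(\alpha+\beta)R(W)(W^*-W)CR(W)^T$. Hence $f_t(W^*,W^*)$ has average zero. The derivative $\hat J_t$ of (18) at $W^*$ has as its average the Jacobian computed by Keck et al. (2024):

$$JX=-(\alpha+\beta)R^*X(R^*C)^T. \tag{19}$$

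These formulas hold whenever $\alpha+\beta\ne0$.

*Proof of Theorem 2.* Since $R^*C=K^{-1}$, the eigenvalues of $J$ are $-(\alpha+\beta)/(\mu_1\mu_2)$, where $\mu_1$ is an eigenvalue of $A^*=BC^{-1}$ and $\mu_2$ is one of $K=C^{-1}BC^{-1}$. Writing the corresponding eigenvector as $Cy$ shows that each $\mu_i$ is a positive multiple of some $y^HBy$. By (9), (6) and (7), it has positive real part and

$$\tan^2(\arg\mu_i)\le\frac{\gamma^2\kappa^2\iota^2}{1-\gamma^2}<1.$$

Thus $|\arg\mu_i|<\pi/4$, and all eigenvalues of $J$ have negative real parts.

By Theorem 1 and the integral form of the mean value theorem, $X_t=W_t-W^*$ eventually satisfies (17), with $J_t+J_t'=\hat J_t+o(1)$ and $w_t=f_t(W^*,W^*)$. Here $w_t$ is a function of $(S_t,S_{t+1})$ with stationary mean zero. Lemmas 2 and 4 give $X_t=O(g_t)$, where $g_t=\sqrt{\varepsilon_t\log t}$.

It follows that $p_t=R^*\phi_t+O(g_t)$. The term $w_t$ of Appendix B.2 is therefore a mean-zero function of $(S_t,S_{t+1})$ plus $O(g_t)$. Since $g_t$ is eventually decreasing, the same lemmas give $V_t-V^*=O(g_t)$. □

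# C Proof that learning fails above the threshold

That noise drives stochastic approximation away from unstable points is a classical theme (Pemantle, 1990; Brandière and Duflo, 1996). Our noise is Markovian and degenerate, so we prove Theorem 3 directly, by comparing two runs with the help of an invariant cone.

**Step 1: an unstable mode.** For the circular walk, $C=\mathrm{Id}/m$ and $W^*=aP^T+bP$. Let $\omega\in(0,\pi/2)$ be a multiple of $2\pi/m$, and let $v_s=e^{i\omega s}$. Then

$$v^TW^*=zv^T,\qquad z=\rho+(1-\rho)(\cos\omega+i\kappa\sin\omega).$$

By (19), the functional $\ell(X)=v^TXv$ satisfies

$$\ell(JX)=\mu_0\,\ell(X),\qquad \mu_0=-\frac{\alpha+\beta}{m(1-\gamma z)^2}.$$

We choose the walk so that $\operatorname{Re}\mu_0>0$.

If $\alpha+\beta>0$, this is equivalent to $\gamma(\operatorname{Re}z+|\operatorname{Im}z|)>1$. In this case $\gamma>\gamma_c$ forces $\kappa\ne0$. At $\rho=0$ and $\omega=\arctan|\kappa|$, the left side equals $\gamma\sqrt{1+\kappa^2}>1$. By continuity, the inequality also holds for some $\rho>0$ and some rational $\omega/2\pi$, whose denominator we take as $m$.

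If $\alpha+\beta<0$, take $\rho=\frac12$ and $\omega=2\pi/m$ with $m$ large. Then $z$ is close to $1$, and again $\operatorname{Re}\mu_0>0$.

Since $R^*$ is circulant, $J$ is normal for the Frobenius inner product. We split real matrices orthogonally as $X=X^++X^-$, where $X^+$ lies in the invariant subspace belonging to the eigenvalues with positive real part. Then, for some $\mu>0$,

$$\langle X^+,JX^+\rangle\ge\mu|X^+|^2,\qquad \langle X^-,JX^-\rangle\le0,\qquad \ell(X^-)=0. \tag{20}$$

**Step 2: exciting the mode.** The paths $(s,s,s+1)$ and $(s,s+1,s+1)$ have the same endpoints and the same probability $\rho(1-\rho)$. By (18), their summed updates at $W^*$ differ by

$$D_s=(\alpha+\beta)(\mathrm{Id}-W^*)R^*\left(e_se_s^T-e_{s+1}e_{s+1}^T\right)R^{*T}.$$

We have

$$\ell(D_s)=(\alpha+\beta)\frac{1-z}{(1-\gamma z)^2}\,e^{2i\omega s}\left(1-e^{2i\omega}\right)\ne0,$$

so $D_s^+\ne0$. Fix $\vartheta>0$ so small that the quadratic form

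$$\mathcal Q(X)=|X^+|^2-\vartheta|X^-|^2$$

is positive at every $D_s$.

**Step 3: two runs cannot both stay near the target.** Let $\mathcal B$ be the closed ball of radius $h$ around $W^*$. We first take $h$ small and then a time $n$ large. All constants below are independent of both. In particular, we can assume that $\varepsilon_n\le h^2$, and that from time $n$ on the ceiling is inactive for weights in $\mathcal B$.

Fix a history up to time $n$ with $S_n=s$ and $W_{n-1},W_n\in\mathcal B$. Extend it by each of the two paths of Step 2, followed by a common continuation $(S_t)_{t\ge n+2}$. Call the continuation *regular* if $\operatorname{dev}^1_k(\hat J)\le h^2$ for all $k\ge n+2$. By Lemma 2 and a union bound, the probability that it is not regular is at most a constant times $\sum_{k\ge n+2}e^{-ch^4/\varepsilon_k}$. Since $\varepsilon_k\log k\to0$, this is less than $\frac12$ for large $n$.

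Suppose that the continuation is regular and that both runs stay in $\mathcal B$. Let $X_t$ be the difference of their weights. Then

$$X_{n+1}=O(\varepsilon_n),\qquad X_{n+2}=\varepsilon_n\left(D_s+O(h)+o(1)\right).$$

Hence there is a constant $c_4\ge1$ such that, at $k=n+2$,

$$\mathcal Q(X_k)>0,\qquad |X_k-X_{k-1}|\le c_4|X_k|. \tag{21}$$

For $t\ge n+2$ both runs use the same $f_t$. By the mean value theorem, $X_t$ satisfies (17) with $w_t=0$ and $J_t+J_t'=\hat J_t+O(h)$.

Divide time from $n+2$ on into blocks of length $h$, and suppose that (21) holds at the start $k$ of a block. By regularity, Lemma 3 applies with $\chi=O(h^2)$ and gives

$$|X_l-X_k-hJX_k|+|X_l-X_{l-1}|=O(h^2)|X_k|.$$

In particular, $|X_l-X_{l-1}|\le|X_l|$ for small $h$. Furthermore, $\mathcal Q(X_k)>0$ implies $|X_k|^2\le(1+1/\vartheta)|X_k^+|^2$. Using (20), we obtain for small $h$

$$\mathcal Q(X_l)\ge\mathcal Q(X_k)+\left(2\mu h-O(h^2)\right)|X_k^+|^2\ge(1+\mu h)\,\mathcal Q(X_k).$$

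Thus (21) passes from block to block, and $\mathcal Q$ grows without bound. This contradicts $|X_t|\le2h$. So for every regular continuation, at least one of the two runs leaves $\mathcal B$.

**Step 4: conclusion.** Let $\Omega_N$ be the event that $W_t\in\mathcal B$ for all $t\ge N$. By the Markov property, the continuation has the same law after both paths. Step 3 therefore gives, for all large $n>N$,

$$\mathbb P[\Omega_N\mid S_0,\dots,S_n]\le1-\tfrac12\rho(1-\rho).$$

For histories not covered by Step 3, the left side is zero. By Lévy's zero–one law, the left side converges almost surely to the indicator of $\Omega_N$. Hence $\mathbb P[\Omega_N]=0$. The event $\{W_t\to W^*\}$ is contained in $\bigcup_N\Omega_N$, which proves Theorem 3. □

# D Auxiliary results

The following estimates are of a standard kind (Benveniste et al., 1990). We prove them in the form needed above, assuming (A1) throughout.

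**Lemma 2.** *Let $S_t$ be a finite irreducible Markov chain, let $Y_t=Y(S_t,S_{t+1})$ have stationary mean $\overline Y$, and let $T>0$. There is $c>0$ such that, for every initial distribution and all $k\ge0$ and $x>0$,*

$$\mathbb P\left[\operatorname{dev}_k^T(Y)>x+\varepsilon_k/c\ \middle|\ S_0,\dots,S_k\right]\le c^{-1}e^{-cx^2/\varepsilon_k}.$$

*In particular, $\operatorname{dev}_k^T(Y)=O(\sqrt{\varepsilon_k\log k})$ almost surely.*

*Proof.* It suffices to treat each coordinate. The function $g(s)=\mathbb E[Y_0\mid S_0=s]-\overline Y$ has stationary mean zero, so the Poisson equation $u-Pu=g$ has a solution. Then

$$Y_t-\overline Y+u(S_{t+1})-u(S_t)$$

is a bounded martingale difference. By monotonicity of the rates, sums of $\varepsilon_t(u(S_{t+1})-u(S_t))$ starting at $k$ are $O(\varepsilon_k)$. Over the window defining $\operatorname{dev}_k^T$, we have $\sum\varepsilon_t^2\le T\varepsilon_k$. The maximal Azuma–Hoeffding inequality gives the first claim. For the second, take $x$ to be a large multiple of $\sqrt{\varepsilon_k\log k}$ and apply the Borel–Cantelli lemma. □

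**Lemma 3.** *Let (17) hold in a Euclidean space for $t\in I=\{k,\dots,l-1\}$, where $l\ge k+2$. Assume that $\|J_t\|,\|J_t'\|\le\Gamma$ and $\tau=\sum_I\varepsilon_t\le1/(4\Gamma)$. For a linear map $J$, put*

$$\chi=\Big\|\sum_I\varepsilon_t(J_t+J_t'-J)\Big\|,\qquad w_I=\max_{k<j\le l}\Big|\sum_{t=k}^{j-1}\varepsilon_tw_t\Big|,\qquad y_t=|X_t-X_{t-1}|.$$

*Then, with $c$ depending only on $\Gamma$,*

$$\max_{k\le t\le l}|X_t-X_k|\le c\left(\tau|X_k|+\varepsilon_ky_k+w_I\right),$$

$$|X_l-X_k-\tau JX_k|+y_l\le c\left((\tau^2+\chi+\varepsilon_k)|X_k|+\varepsilon_ky_k+w_I\right).$$

*Proof.* Let $d$ be the maximum in the first inequality. Summing (17) gives, for $k<j\le l$,

$$\Big|X_j-X_k-\sum_{t=k}^{j-1}\varepsilon_t(J_t+J_t')X_k\Big|\le2\Gamma\tau d+\Gamma\varepsilon_ky_k+w_I.$$

Since $2\Gamma\tau\le\frac12$, we get $d\le4\Gamma\tau|X_k|+2\Gamma\varepsilon_ky_k+2w_I$. Inserting this bound into the display with $j=l$ controls $|X_l-X_k-\tau JX_k|$. Finally, the last update gives $y_l\le2\Gamma\varepsilon_k(|X_k|+d)+2w_I$. □

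**Lemma 4.** *Let (17) hold for all large $t$, with $J_t,J_t'$ bounded. Suppose that $J_t+J_t'$ has an average $J$ whose eigenvalues have negative real parts, and that $w_t$ has average zero. Then $X_t\to0$.*

*If moreover $\varepsilon_t=\varepsilon_0(t+1)^{-\nu}$ with $0<\nu<1$, and $\operatorname{dev}_k^1(w)=O(g_k)$ for $g_k=\sqrt{\varepsilon_k\log k}$, then $X_t=O(g_t)$.*

*Proof.* By Lyapunov's theorem, there is an inner product in which $\langle X,JX\rangle\le-2\mu|X|^2$ for some $\mu>0$. In its norm, $\|\mathrm{Id}+\tau J\|\le1-2\mu\tau+O(\tau^2)$. Put $u_t=|X_t|+y_t$ and fix a small block length $h$. Since $\chi$ and $\varepsilon_k$ tend to zero, Lemma 3 gives on late blocks

$$u_l\le(1-\mu h)u_k+c\,w_I.$$

As $w_I\to0$, we obtain $u_k\to0$ along the block endpoints. The first estimate of Lemma 3 extends the convergence of $X_t$ to all times.

Under the additional assumptions, $l-k=O(k^\nu)=o(k)$, so $g_t/g_k\to1$ uniformly for $k\le t\le l$. Late blocks thus satisfy $u_l/g_l\le(1-\mu h/2)\,u_k/g_k+c'$ for some constant $c'$. Hence $u_k/g_k$ is bounded along the block endpoints, and Lemma 3 again extends the bound on $X_t$ to all times. □
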